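# How Many Releases Does AI Retraining Need? Near-Tight Bounds for Randomized Answers and Best-Responding Users

Claude

*Autonomous unpublished manuscript*

## Abstract

An AI system retrained on its own usage data sees prompts but not intents, and its users re-sort themselves after every release. Greedy retraining can stall or deteriorate in this setting. We ask how many releases the best procedure needs to come within $\varepsilon$ of the optimal Nash equilibrium. We study the aligned-incentive prompt game with $K\ge4$ prompts, $m$ answers and randomized answer policies. A fixed population of at most $n$ intents, none indifferent among all answers, best-responds exactly.

With deterministic rewards, the number of releases is $\log m/\varepsilon^2$, up to factors polylogarithmic in $n$, $K$, $1/\varepsilon$ and $\log m$. The lower bound requires sufficiently many intents and answers. With Bernoulli rewards and bandit feedback, the upper bound holds with one more factor of $\log m$. Randomization is essential: deterministic answer policies need $\Omega(m/K^2)$ releases. Our bounds count releases, not data or computation.

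## 1. Introduction

The paper *Failure Modes in AI Retraining Dynamics* [1] models retraining as a common-payoff game. A designer maps prompts to answers, users with hidden intents choose their best prompts, and the designer sees only prompt-level statistics. Greedy retraining fails there in two ways: it can miss the optimal equilibrium, and it can end below its starting point. Full feedback removes the second failure, but then guarantees only the value of the worst equilibrium.

This leaves open whether a better procedure can reach the optimum at a reasonable cost. The cost we study is the number of *releases*, since data collected between releases does not show how users would respond to a different model. There are about $m^K$ policies, and each release shows only $K$ group averages.

We show that very few releases suffice if answers may be randomized. We assume $K\ge4$ and a fixed population of exact best-responders, none indifferent among all answers.

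- **Upper bound.** With deterministic rewards, $\tilde O(\log m/\varepsilon^2)$ releases give a policy within $\varepsilon$ of the optimal equilibrium in expectation. The tilde hides powers of $\log(nK\log m/\varepsilon)$. Bernoulli rewards cost one more factor of $\log m$.
- **Bounded deterioration.** If only $k\ge3$ prompts are used for experiments, the bound grows by a factor $K/k$. No release then falls more than $k/K+\varepsilon$ below the initial utility.
- **Lower bound.** With deterministic rewards and sufficiently many intents and answers, every algorithm needs $\tilde\Omega(\log m/\varepsilon^2)$ releases, even with full feedback.

The upper bound works by *screening*. The designer offers nearly identical lotteries at a few prompts, chosen so that a random group of like-minded intents moves to a prompt of its own. About $K\log m/\varepsilon^2$ sampled intents suffice to choose a good policy, and a release supplies roughly $K$ of them.

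These results have three limitations. First, screening needs users who react to tiny utility differences, and Theorem 7 shows that this is unavoidable. Second, the last step solves a facility-location problem, which is NP-hard to approximate beyond $1-1/e$ [9]. Third, our lower bounds concern designers who observe mean rewards. They do not cover inference from higher moments of reward noise.

**RELATED WORK: deployments in performative prediction.** Performative prediction [16] separates stable models from optimal ones. Farina and Perdomo [8] find a stable mixture of $d$-dimensional models in about $d\log(1/\varepsilon)$ deployments. In the prompt game a stable policy can be far from optimal. Jagadeesan et al. [12] target optimality, under bounded sensitivity and with bounds exponential in a zooming dimension.

**Learning a menu.** The designer's objective is monotone submodular. Bandit algorithms for such objectives typically compete with $1-1/e$ times the optimum [15] or with a greedy benchmark [19]. Feige and Tennenholtz [10] study queries that change a fixed-size menu. In these works users face a realized menu, so each new menu is a deterministic release. Ananthakrishnan et al. [2] obtain $(1-1/e)$-approximate regret in assistance games, where the informed human also runs a designed algorithm. Our users only best-respond.

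**Earlier techniques.** Preferences have been learned from responses to mixed strategies [13], from aggregate demand [4], and from anonymous choices [18]. Isolating one user in an aggregate by binning a linear measurement appears in attacks on federated learning [11]. We also use random angular hashing [5] and iterative reweighting [6]. One of our lower bounds follows the change-of-measure approach to adaptive linear queries [3, 17].

## 2. Model and Preliminaries

**Prompt game.** There are intents $I$ with $|I|\le n$, answers $A$ with $|A|=m\ge2$, and $K\ge4$ prompts. Intent $i$ has an unknown reward vector $\mu_i\in[0,1]^A$. We assume throughout that no $\mu_i$ is constant.

**Releases.** An answer policy $\pi$ assigns a lottery $\pi_p$ over $A$ to each prompt $p$. The model in [1] uses only point masses, which we call *deterministic* policies. When $\pi$ is *released*, each intent $i$ picks a prompt maximizing $\pi_p\cdot\mu_i$, with ties broken arbitrarily. Let $I_p$ be the set of intents at prompt $p$. The designer may hold a release for any number of rounds.

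**Feedback.** Under *bandit feedback*, each round draws one answer from each $\pi_p$. The designer sees that answer, the batch size $|I_p|$ and the average reward over $I_p$. Under *full feedback*, it sees this average for every answer. Rewards are either *deterministic*, meaning equal to $\mu_{i,a}$, or independent *Bernoulli* variables with these means.

**Equilibrium benchmark.** For a policy $\pi$ and a set $S\subseteq A$, let
$$u(\pi)=\frac1{|I|}\sum_i\max_p\pi_p\cdot\mu_i,\qquad u(S)=\frac1{|I|}\sum_i\max_{a\in S}\mu_{i,a},$$
where an empty maximum is $0$. The normalized optimal Nash value is $u^*=\max_{|S|\le K}u(S)$ [1, Lemma 19]. Let $S^*$ attain it.

By convexity, replacing each lottery with a draw from it cannot lower expected utility. So randomization does not raise the benchmark, and we may require the final output to be a set $\hat S$ of at most $K$ answers.

**Definition 1 (Release complexity)** *$R^*(\varepsilon)$ is the least $R$ such that some algorithm makes at most $R$ releases and guarantees $\mathbb E\,u(\hat S)\ge u^*-\varepsilon$ in every game with parameters $n,m,K$.*

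Write $\Lambda=\ln(nK\ln(em)/\varepsilon)$. The letters $c,C$ denote positive absolute constants.

**Theorem 2 (Main theorem)** *Suppose rewards are deterministic, $\varepsilon\le1/10$, $n\ge CK\ln m/\varepsilon^2$ and $m\ge(K/\varepsilon)^C$. Under either bandit or full feedback,*
$$\frac{c}{\Lambda^2}\cdot\frac{\ln m}{\varepsilon^2}\ \le\ R^*(\varepsilon)\ \le\ C\Lambda^2\cdot\frac{\ln m}{\varepsilon^2}.$$
*The upper bound needs no condition on $n$ or $m$.*

## 3. Avoiding Both Failure Modes

Fix an initial policy $\pi^0$ with utility $u_0$, an accuracy $\varepsilon\le1/10$, and an integer $k$ with $3\le k\le K-1$. The algorithm experiments only on the $k$ least-used prompts.

**Theorem 3 (Screening)** *Under bandit feedback with Bernoulli rewards, some algorithm achieves $\mathbb E\,u(\hat S)\ge u^*-\varepsilon$ with*
$$O\Big(\frac Kk\cdot\frac{\ln m}{\varepsilon^2}\cdot\ln\frac{nm}{\varepsilon}\Big)$$
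*releases. Each release has utility at least $u_0-k/K-\varepsilon$ and is held for $O(m\varepsilon^{-3}\ln(mK/\varepsilon))$ rounds.*

**Proof [Proof Sketch]** A random projection gives each intent an angle on a circle. Three slightly perturbed copies of a lottery make exactly the intents in a chosen arc pick the middle copy. Repeatedly halving the arc, with probabilities given by the batch sizes, follows a uniformly random intent. Intents in a short arc rank answers almost identically, so their average can stand in for that intent. See Appendix B.2. ■

**Removing the second logarithm.** Two intents may differ on just one of the $m$ answers, and separating them takes about $\log m$ halvings. We avoid paying this for every sample by learning which answers the projection should emphasize.

**Theorem 4 (Reweighted screening)** *With deterministic rewards, under bandit or full feedback, some algorithm achieves $\mathbb E\,u(\hat S)\ge u^*-\varepsilon$ with*
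$$O\Big(\frac Kk\cdot\frac{\ln m}{\varepsilon^2}\cdot\Lambda^2\Big)$$
*releases, each of utility at least $u_0-k/K-\varepsilon$.*

**Proof [Proof Sketch]** Pooling intents can only underestimate a policy, so a short search needs to be accurate only on $S^*$. Occasionally we search deeper. Disagreements that survive to depth $\ell$ involve answers of total weight at most $2^{-\ell}$, and we multiply their weights by $2^{\ell/2}$. No weight can exceed $em$, so the answers in $S^*$ cannot cause disagreements often. See Appendix B.3. ■

## 4. Limits on Fast Retraining

In this section rewards are deterministic and feedback is full. The bounds therefore also apply to bandit feedback.

**Escaping a pooled outcome.** A few outliers can keep the designer from separating the main population.

**Theorem 5** *Let $R\ge1$, $n=(K+1)R$ and $m\ge(100n^4)^{2R+2}$. For every algorithm with at most $R$ releases, there is a game with $u^*\ge1/K+1/4$ in which $u(\hat S)\le1.01/K$ with probability at least $3/4$.*

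Thus $\Omega(\log m/\log(K\log m))$ releases are needed just to beat, by a constant margin, a model that ignores its prompt.

**The cost of accuracy.** The factors $\log m$ and $1/\varepsilon^2$ multiply.

**Theorem 6** *Let $n=\lceil CK\ln m/\varepsilon^2\rceil$. If $m\ge n^{20}$ and $\varepsilon\le c/\sqrt{\ln n}$, then*
$$R^*(\varepsilon)\ge\frac{c\ln m}{\varepsilon^2\ln n}.$$

**Proof [Proof Sketch]** Every answer suits a random $1/K$ fraction of intents, and $K$ planted answers suit theirs slightly better. A release can be simulated by $2K$ matrix–vector products with the reward matrix. For nearly all answers, these products cannot distinguish planting from a short shift of the noise. See Appendix C.2. ■

**Randomization and sensitive users are both needed.**

**Theorem 7** *Suppose either that policies must be deterministic, in which case set $\delta=1$, or that users may pick any prompt within $\delta\in(0,1]$ of their best. Let $R+1\le\delta m/(4K^2)$. For every algorithm with at most $R$ releases, there is a game with $K$ intents, and an admissible user behavior, such that $u^*\ge1/K+1/4$ and $u(\hat S)\le1/K$ with probability at least $3/4$.*

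In the regime of Theorem 2, the results are as follows.

| Answer policies | User responses | Releases |
|---|---|---|
| Randomized | Exact | $\tilde\Theta(\log m/\varepsilon^2)$ |
| Deterministic | Exact | $\Omega(m/K^2)$ |
| Randomized | Within $\delta$ of best | $\Omega(\delta m/K^2)$ |

The dynamics in [1] begin with a seeding round of full feedback. Our lower bounds survive it at the price of one release and $K$ times as many intents. Copy each intent $K$ times and seed one copy at each prompt. The seeding round then shows only the population average.

## References

[1] Anonymous. Failure modes in AI retraining dynamics. Under review, NExT-Game workshop at ICML, 2026.

[2] N. Ananthakrishnan, M. Bedaywi, M. I. Jordan, S. Russell, and N. Haghtalab. Provably optimal learning algorithms for assistance games. arXiv:2607.08012, 2026.

[3] E. Arias-Castro, E. Candès, and M. Davenport. On the fundamental limits of adaptive sensing. *IEEE Transactions on Information Theory*, 2013.

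[4] X. Bei, W. Chen, J. Garg, M. Hoefer, and X. Sun. Learning market parameters using aggregate demand queries. *AAAI*, 2016.

[5] M. Charikar. Similarity estimation techniques from rounding algorithms. *STOC*, 2002.

[6] K. Clarkson. Las Vegas algorithms for linear and integer programming when the dimension is small. *Journal of the ACM*, 1995.

[7] A. Edelman. Eigenvalues and condition numbers of random matrices. *SIAM Journal on Matrix Analysis and Applications*, 1988.

[8] G. Farina and J. C. Perdomo. Stabilizing performative feedback loops with minimal model deployments. arXiv:2609.14065, 2026.

[9] U. Feige. A threshold of $\ln n$ for approximating set cover. *Journal of the ACM*, 1998.

[10] U. Feige and M. Tennenholtz. Optimization with uniform size queries. *Algorithmica*, 2017.

[11] L. Fowl, J. Geiping, W. Czaja, M. Goldblum, and T. Goldstein. Robbing the Fed: Directly obtaining private data in federated learning with modified models. *ICLR*, 2022.

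[12] M. Jagadeesan, T. Zrnic, and C. Mendler-Dünner. Regret minimization with performative feedback. *ICML*, 2022.

[13] J. Letchford, V. Conitzer, and K. Munagala. Learning and approximating the optimal strategy to commit to. *SAGT*, 2009.

[14] L. Lovász and S. Vempala. The geometry of logconcave functions and sampling algorithms. *Random Structures & Algorithms*, 2007.

[15] S. Pasteris, A. Rumi, F. Vitale, and N. Cesa-Bianchi. Sum-max submodular bandits. *AISTATS*, 2024.

[16] J. C. Perdomo, T. Zrnic, C. Mendler-Dünner, and M. Hardt. Performative prediction. *ICML*, 2020.

[17] M. Simchowitz, A. El Alaoui, and B. Recht. Tight query complexity lower bounds for PCA via finite sample deformed Wigner law. *STOC*, 2018.

[18] F. Susan, N. Golrezaei, E. Emamjomeh-Zadeh, and D. Kempe. Active learning for non-parametric choice models. arXiv:2208.03346, 2022.

[19] A. Tajdini, L. Jain, and K. Jamieson. Nearly minimax optimal submodular maximization with bandit feedback. *NeurIPS*, 2024.

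[20] M. Talagrand. Concentration of measure and isoperimetric inequalities in product spaces. *Publications Mathématiques de l'IHÉS*, 1995.

# APPENDICES

## Appendix A. Screening: A Summary

Both algorithms use the following operations. Set
$$h=\lfloor k/3\rfloor,\qquad \tau=\frac{\varepsilon^2}{4mnK^2},\qquad D=\frac{n^2}{\varepsilon},\qquad B=\Big\lceil\frac{K\ln(em)}{h\,\varepsilon^2}\Big\rceil.$$

**Initialization.** Release $\pi^0$. Call the $k$ least-used prompts *spare* and the others *kept*. For each kept prompt $p$, draw $\omega_p$ uniformly from $[-1,1]^A$, let $\bar\omega_p$ be its mean entry, and set
$$b_p=(1-\varepsilon)\pi^0_p+\varepsilon\Big(\frac{\mathbf 1}{m}+\frac{\omega_p-\bar\omega_p\mathbf 1}{4m}\Big).$$
Every later release uses $b_p$ at kept prompt $p$. An intent's *home* is its favorite kept prompt.

**Projection.** Given a distribution $\lambda$ on $A$ with full support, draw complex $\xi_a$ with independent $N(0,1)$ real and imaginary parts. Let $g\in\mathbb C^A$ be the positive multiple of
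$$\Big(\sqrt{\lambda_a}\,\xi_a-\lambda_a\sum_{a'}\sqrt{\lambda_{a'}}\,\xi_{a'}\Big)_{a\in A}$$
with $\|g\|_1=\tau$. Its entries sum to zero. Put $z_i=\sum_a g_a\mu_{i,a}$.

A *cell of depth $\ell$* is the set of intents with a given home whose angles $\arg z_i$ lie in a given dyadic arc of length $2\pi2^{-\ell}$. Its *average* is the mean of its members' reward vectors. An intent's *chain* is the nested sequence of cells containing it.

**Isolation.** Take up to $h$ cells of a common depth $\ell\ge2$. For a cell with home $p$ and arc midpoint $\phi$, offer at spare prompts the three lotteries
$$b_p+\operatorname{Re}(e^{-\mathrm i\psi}g),\qquad \psi\in\{\phi,\ \phi\pm2\pi2^{-\ell}\}.$$
Offer each distinct lottery once. Unused spare prompts repeat some $b_p$.

## Appendix B. Proofs for Section 3

We prove a loss of $O(\varepsilon)$. Dividing $\varepsilon$ by a constant gives the stated theorems.

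### B.1. Auxiliary lemmas

Every lottery after the first release gives each answer probability at least $\varepsilon/(2m)-\tau\ge\varepsilon/(4m)$. At most a $k/K$ fraction of intents used spare prompts under $\pi^0$, and every other intent loses at most $\varepsilon$. Hence every release has utility at least $u_0-k/K-\varepsilon$.

**Lemma 8 (Sampling)** *Outside an event of probability at most $\varepsilon$ in the initialization, the following holds almost surely for each projection.*

*(a) Isolation puts exactly the members of each chosen cell at its middle lottery.*

*(b) For $\ell\ge2$, using $\ell+3$ releases and only batch sizes, the designer can sample the chains of $h$ independent uniform intents down to depth $\ell$. With deterministic rewards, it also learns their cell averages at depths $2,\dots,\ell$.*

**Proof** Let $r_i=\max_a\mu_{i,a}-\min_a\mu_{i,a}>0$. Some entry of $\mu_i$ differs from its mean entry by at least $r_i/2$. So $b_p\cdot\mu_i$ has an independent summand that is uniform on an interval of length at least $\varepsilon r_i/(4m)$. For distinct kept prompts $p,q$,
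$$\mathbb P\big[|(b_p-b_q)\cdot\mu_i|\le\tau r_i\big]\le8m\tau/\varepsilon.$$
By a union bound, with probability at least $1-\varepsilon$ none of these events occurs.

The vector $\operatorname{Re}(e^{-\mathrm i\psi}g)$ sums to zero and has $\ell_1$ norm at most $\tau$. It therefore changes the value to intent $i$ by at most $\tau r_i/2$. Hence each intent chooses either its home lottery or a perturbation of it.

The perturbation with angle $\psi$ adds $|z_i|\cos(\psi-\arg z_i)$. Since $\mu_i$ is not constant, almost surely $z_i\ne0$ and $\arg z_i$ is not a dyadic endpoint. If $\arg z_i$ lies in a chosen arc for $i$'s home, that arc's midpoint is the unique closest offered angle, and its cosine is positive. If it lies outside the arc, one of the two neighboring midpoints is strictly closer. This proves (a).

For (b), one release offering only the $b_p$ gives the number of intents with each home. Draw $h$ homes independently in proportion to these numbers. Four isolations give the sizes of their depth-2 cells, and we again choose proportionally. At each further depth, isolate one child of each current cell and obtain the other by subtraction.

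With deterministic rewards, averages are obtained in the same way. Under bandit feedback, hold each release until every answer has been drawn at every prompt. ■

From now on we condition on successful initialization. Failure costs at most $\varepsilon$ in expectation, and the algorithm may resolve inconsistent counts arbitrarily.

**Lemma 9 (Deep cells are nearly homogeneous)** *With probability at least $1-\varepsilon$ over the projection, the following holds. Let $y$ be the average of a depth-$\ell$ cell and $x$ the average of any nonempty subset of it. Then there are $\alpha\in\mathbb R$ and $\beta\ge0$ such that, for every $\eta>0$,*
$$\lambda\{a:|x_a-\alpha-\beta y_a|>\eta\}\le(2\pi D/\eta)^2\,4^{-\ell}.$$

**Proof** Work in $L^2(\lambda)$ and write $\tilde x=x-\mathbb E_\lambda x$. Up to a common positive scale, which we ignore, $z_i=G\tilde\mu_i$, where $Gx=\sum_a\sqrt{\lambda_a}\xi_ax_a$.

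For each pair $i,j$, restrict $G$ to a fixed plane containing $\tilde\mu_i$ and $\tilde\mu_j$. This is a standard Gaussian $2\times2$ matrix. Its condition number $\kappa$ satisfies $\mathbb P[\kappa>D]\le2/D$ [7]. To see this, write the map as $w\mapsto\zeta_1w+\zeta_2\bar w$ with $\zeta_1,\zeta_2$ i.i.d. complex Gaussians. Then
$$\frac{2\kappa}{1+\kappa^2}=\frac{\big||\zeta_1|^2-|\zeta_2|^2\big|}{|\zeta_1|^2+|\zeta_2|^2}$$
is uniform on $[0,1]$. So with probability at least $1-\varepsilon$, all pairs have $\kappa\le D$.

Let $v_i=\tilde\mu_i/|z_i|$ and $\gamma=2\pi2^{-\ell}$. If $i,j$ share a cell, then $|Gv_j|=1$ and $|G(v_i-v_j)|\le\gamma$. Hence $\|v_i-v_j\|\le D\gamma\|v_j\|$.

The vector $\tilde y$ is a positive multiple of a convex combination of the cell's $v_i$. So for each member $j$ there is $\beta_j\ge0$ with
$$\|\tilde\mu_j-\beta_j\tilde y\|\le D\gamma\|\tilde\mu_j\|\le D\gamma.$$
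Average over the subset and apply Chebyshev's inequality. ■

Call a projection *good* if this conclusion holds. For a partition $\mathcal P$ of $I$, let $U_{\mathcal P}(S)=\mathbb E\max_{a\in S}y_a$, where $y$ is the average of the part containing a uniform intent. The partition into singletons gives $u(S)$.

**Lemma 10 (Cost of pooling)** *Let $\mathcal Q$ refine $\mathcal P$, and let $x,y$ be the averages of the $\mathcal Q$-part and the $\mathcal P$-part of a uniform intent. Then*
$$0\le U_{\mathcal Q}(S)-U_{\mathcal P}(S)\le2\eta+\mathbb P\big[\text{no }\alpha\in\mathbb R,\ \beta\ge0\text{ satisfy }|x_a-\alpha-\beta y_a|\le\eta\text{ on all of }S\big].$$

**Proof** Assume $S\ne\emptyset$, and let $a(y)$ maximize $y$ on $S$. The mean of $x$ given the $\mathcal P$-part is $y$. So the difference equals $\mathbb E[\max_{a\in S}x_a-x_{a(y)}]$, and the integrand lies in $[0,1]$. If suitable $\alpha,\beta$ exist, then every $a\in S$ has
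$$x_a\le\alpha+\beta y_{a(y)}+\eta\le x_{a(y)}+2\eta.\qquad\blacksquare$$

**Choosing the output.** Both algorithms run $B$ batches of $h$ chains and record one cell average from each chain. Call these $y^1,\dots,y^s$, where $s=hB$, and let
$$\hat u(S)=\frac1s\sum_{r=1}^s\max_{a\in S}y^r_a.$$
By Lemma 10, each summand has conditional mean at most $u(S)$ given the earlier ones. Hoeffding's lemma and the maximal inequality over at most $m^K$ nonempty sets give
$$\mathbb E\max_S\big(\hat u(S)-u(S)\big)\le\sqrt{K\ln m/(2s)}\le\varepsilon.$$
So a maximizer $\hat S$ of $\hat u$ satisfies
$$\mathbb E\,u(\hat S)\ge\mathbb E\,\hat u(S^*)-\varepsilon.\tag{1}$$

### B.2. Proof of Theorem 3

**Proof** Use one projection with uniform $\lambda$. Let $L=O(\ln(nm/\varepsilon))$ be the least integer with $(2\pi D/\varepsilon)^24^{-L}<1/m$, and record cells of depth $L$.

For a good projection, the exceptional set in Lemma 9 with $\eta=\varepsilon$ is empty at this depth. Apply Lemma 10 with singletons as the finer partition. Including the probability of a bad projection, we get $\mathbb E\,\hat u(S^*)\ge u^*-3\varepsilon$.

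Sampling uses only batch sizes, so it needs one round per release. After each batch, isolate its final cells and hold that release for $O(m\varepsilon^{-3}\ln(ms/\varepsilon))$ rounds. Each answer is drawn with probability at least $\varepsilon/(4m)$ per round. Chernoff and Hoeffding bounds then estimate all $ms$ recorded entries within $\varepsilon$, except with probability $\varepsilon$.

Maximizing the estimated $\hat u$ adds at most $3\varepsilon$ to the loss in (1). The number of releases is at most $1+B(L+4)$. ■

### B.3. Proof of Theorem 4

**Proof** Set $J=\lceil\log_2\log_2(em)\rceil$ and $\eta=\varepsilon/(J+1)$. Let $\ell_0\ge8$ be the least integer with
$$2^{\ell_0/2}\ge\max\{2\pi D/\eta,\ 2hB\},$$
and put $\ell_j=2^j\ell_0$. Both $J$ and $\ell_0$ are $O(\Lambda)$. For $\ell\ge\ell_0$, the bound in Lemma 9 is at most $2^{-\ell}$.

Start with weights $W_a=1$. Each batch proceeds as follows.

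1. Draw a fresh projection with $\lambda\propto W$.
2. Independently draw $j^*\in\{0,\dots,J-1\}$ with $\mathbb P[j^*\ge j]=2^{-j}$ for $j<J$.
3. Sample $h$ chains to depth $\ell_{j^*+1}$, and record their depth-$\ell_0$ averages.
4. For each chain and each $j\le j^*$, let $y,x$ be its averages at depths $\ell_j,\ell_{j+1}$. Look for $\alpha\in\mathbb R$ and $\beta\ge0$ such that $F=\{a:|x_a-\alpha-\beta y_a|>\eta\}$ has $\lambda(F)\le2^{-\ell_j}$. If they exist, choose them by a fixed rule and *flag* the answers in $F$ at level $j$.
5. Multiply the weight of each flagged answer by $2^{\ell_j/2}$, where $j$ is the highest level at which it was flagged in this batch.

**Step 1: Weights stay bounded.** One batch multiplies the total weight by at most
$$1+h\sum_j2^{-\ell_j/2}\le1+1/B.$$
So the total never exceeds $em$. In particular, $\lambda_a\ge1/(em)$ and $\log_2W_a\le\log_2(em)$ throughout.

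**Step 2: No answer is flagged often.** Condition on the past and on the current projection. Let $f_{a,j}$ be the probability that one chain, if followed deep enough, flags $a$ at level $j$. Put
$$\varphi_a=\min\Big\{1,\ h\sum_{j<J}f_{a,j}\Big\}.$$
Since the $\ell_j$ double, the increase in $\log_2W_a$ is at least a quarter of the sum of $\ell_j$ over the levels at which $a$ is flagged. Its expectation is at least
$$\frac14\sum_j\ell_j2^{-j}\big(1-(1-f_{a,j})^h\big)\ge\frac{\ell_0}8\sum_j\min\{1,hf_{a,j}\}\ge\varphi_a.$$
Summing over batches and using Step 1, every answer $a$ satisfies
$$\sum_{\text{batches}}\mathbb E\,\varphi_a\le\log_2(em).\tag{2}$$

**Step 3: Few flags imply accuracy on $S^*$.** Suppose the projection is good, and let $U_j$ be the value under the depth-$\ell_j$ partition. Assign each intent to a favorite answer in $S^*$, and let $w_a$ be the fraction assigned to $a$. For $S'=\{a\in S^*:\varphi_a<1\}$,
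$$u(S')\ge u^*-\sum_{a\in S^*}w_a\varphi_a.$$
Since $2^{-\ell_J}<1/(em)$, the exceptional sets of Lemma 9 at depth $\ell_J$ are empty. Lemma 10 gives $U_J(S')\ge u(S')-2\eta$.

By Lemma 9, the search in item 4 always succeeds. So Lemma 10 also gives
$$U_{j+1}(S')-U_j(S')\le2\eta+\sum_{a\in S'}f_{a,j}\qquad(j<J).$$
For $a\in S'$ we have $\sum_jf_{a,j}=\varphi_a/h$. Telescoping,
$$U_0(S^*)\ge U_0(S')\ge u^*-2\varepsilon-\sum_{a\in S^*}(w_a+1/h)\varphi_a.$$
Average over batches, account for bad projections, and apply (2):
$$\mathbb E\,\hat u(S^*)\ge u^*-3\varepsilon-\frac{(1+K/h)\log_2(em)}B\ge u^*-4\varepsilon.$$
By (1), the loss is $O(\varepsilon)$.

**Step 4: Counting releases.** A batch uses $O(\ell_02^{j^*})$ releases. We have $\mathbb E\,2^{j^*}\le J$ and $\mathbb E\,4^{j^*}\le2^J$. By Chebyshev's inequality, the sum of $2^{j^*}$ over batches exceeds $2BJ$ with probability at most $2^J/(BJ^2)\le\varepsilon^2$.

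Abort with an arbitrary output if this would happen. The algorithm then always uses $O(BJ\ell_0)$ releases, and its expected loss grows by at most $\varepsilon^2$. ■

## Appendix C. Proofs for Section 4 and the Main Theorem

Each lower bound draws a random game and fixes the algorithm's coins. Averaging then yields a single bad game. Ties go to the lowest-numbered prompt.

### C.1. Proofs of Theorems 7 and 5

Choose distinct *planted* answers $a_1,\dots,a_K$ uniformly at random. With $e_a$ denoting a standard basis vector, set
$$d_j=\frac12\Big(e_{a_j}-\frac1K\sum_{j'}e_{a_{j'}}\Big),\qquad y_0=\frac1K\mathbf 1.$$
Then $\sum_jd_j=0$ and $\|d_j\|_1\le1$.

**Proof of Theorem 7** Use the $K$ intents $y_0+d_j$. Offering the planted answers gives utility $1/K+\frac12(1-1/K)\ge1/K+3/8$. A set without planted answers gives at most $1/K$.

Call a release *blind* if every planted answer has probability below $\delta$ at every prompt. In a blind deterministic release, every prompt is worth exactly $1/K$. In any blind release, every prompt is worth within $\delta/2$ of $1/K$. In both cases all intents may choose prompt 1, and the feedback is then independent of the planted answers.

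Run the algorithm on this fixed feedback. A release gives probability at least $\delta$ to at most $K/\delta$ answers. So the probability that some release is not blind, or that the output contains a planted answer, is at most $(R+1)K^2/(\delta m)\le1/4$. Otherwise the real run is identical. ■

**Proof of Theorem 5** Let $\rho=1/(100n^4)$, so that $m^{-1/2}\le\rho^{R+1}$. Draw $g_1,\dots,g_R$ independently and uniformly from $[-1,1]^A$, and set $y_t=y_{t-1}+\rho^tg_t$. The population consists of:

- $R$ *core* intents with reward vector $y_R+d_j$, for each $j\in[K]$;
- one *outlier* with reward vector $y_{t-1}-(n-t)\rho^tg_t$, for each $t\in[R]$.

The terms involving the $g_t$ change each reward by at most $2n\rho\le1/(100K)$. So all rewards lie in $[0,1]$, and a set without planted answers has utility at most $1.01/K$. The core is at least $4/5$ of the population, so
$$u^*\ge\frac{0.99}K+\frac45\cdot\frac38\ge\frac1K+\frac14.$$

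Let $I^{(t)}$ consist of the core and the outliers numbered above $t$. By backward induction on $t$, its reward vectors sum to $(n-t)y_t$.

Define an *ideal run*. In release $t$, outliers $1,\dots,t$ best-respond, and all of $I^{(t)}$ uses the best response of $y_t$. The resulting feedback depends only on $g_1,\dots,g_t$. Hence release $t$ depends only on $g_1,\dots,g_{t-1}$, and the output is independent of the planted answers.

Condition on $g_1,\dots,g_{t-1}$, and let $w=\pi_p-\pi_q\ne0$ for two prompts of ideal release $t$. The variable $w\cdot y_t$ is log-concave with standard deviation $\rho^t\|w\|_2/\sqrt3$. A log-concave density on the line is at most the reciprocal of its standard deviation [14].

For $i\in I^{(t)}$, the vector $\mu_i-y_t$ is independent of $g_1,\dots,g_t$, and
$$\mathbb E\,|w\cdot(\mu_i-y_t)|\le2n\rho^{t+1}\|w\|_2+\frac{\|w\|_1}m\le(2n+1)\rho^{t+1}\|w\|_2.$$
Combining the two bounds,
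$$\mathbb P\big[|w\cdot y_t|\le|w\cdot(\mu_i-y_t)|\big]\le2\sqrt3\,(2n+1)\rho\le8n\rho.$$
The union over releases, prompt pairs and intents has probability at most $8RK^2n^2\rho\le0.08$.

Outside that event, every intent in $I^{(t)}$ ranks the prompts of release $t$ as $y_t$ does. The real and ideal runs then coincide. The ideal output contains a planted answer with probability at most $K^2/m\le0.01$. ■

### C.2. Proof of Theorem 6

We need two lemmas. The first replaces a Gaussian shift by a shorter one that looks the same to the algorithm.

**Lemma 11** *Let $Z$ be a standard Gaussian vector and $H$ a fixed vector. A deterministic procedure makes adaptive linear measurements of $Z+H$ and halts. Let $H'$ be a function of its transcript such that $\|H'\|^2\le b$ and every measurement made annihilates $H-H'$. Then the procedure has the same transcript on $Z+H'$, and for every measurable set $\mathcal E$,*
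$$\mathbb P[Z+H'\in\mathcal E]\cdot\ln\frac1{\mathbb P[Z\in\mathcal E]}\le\frac b2+\ln2.$$

**Proof** The transcripts agree by induction. Orthonormalize the measurements as they are made, and after halting complete them to a basis $f_1,f_2,\dots$ by a fixed rule. Each $f_j$ depends only on earlier coordinates. So the map from an input to its coordinates in its own basis is a bijection that preserves the standard Gaussian law.

The coordinates of $Z+H'$ are $\langle f_j,Z\rangle+\langle f_j,H'\rangle$. Given the earlier coordinates, the first term is standard normal and the second is determined. Indeed, the second term equals $\langle f_j,H\rangle$ before halting and is a function of the transcript afterward.

The chain rule gives $\mathrm{KL}(Z+H'\,\|\,Z)=\frac12\mathbb E\|H'\|^2\le b/2$. Data processing applied to the indicator of $\mathcal E$ finishes the proof. ■

**Lemma 12** *Let $n\ge8$ and $m\ge2$. Let $s\in\{0,1\}^n$ have independent $\mathrm{Bernoulli}(1/K)$ entries, and put $\bar s=s-\mathbf 1/K$. Fix a subspace $U\subseteq\mathbb R^n$ of dimension at most $KR$, with orthogonal projector $P_U$. With probability at least $1-1/m$, there is $x\in\mathbb R^n$ with*
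$$P_Ux=P_U\bar s,\qquad\|x\|_2\le2\sqrt R+3\sqrt{\ln m},\qquad\|x\|_\infty\le1+\sqrt{\ln n}.\tag{3}$$

**Proof** We have $\mathbb E\|P_U\bar s\|_2^2\le R$. By Hoeffding's inequality, each coordinate of $P_U\bar s$ exceeds $\sqrt{\ln n}$ in absolute value with probability at most $2/n^2$. So the set
$$\mathcal G=\{s:\|P_U\bar s\|_2\le2\sqrt R,\ \|P_U\bar s\|_\infty\le\sqrt{\ln n}\}$$
has probability at least $1/2$.

Talagrand's inequality [20] states that, for any product measure on $\{0,1\}^n$,
$$\mathbb P[\mathcal G]\cdot\mathbb P[\operatorname{dist}_2(s,\operatorname{conv}\mathcal G)\ge t]\le e^{-t^2/4}.$$
Take $t=3\sqrt{\ln m}$. With probability at least $1-1/m$, we can write $s=s'+r$ with $s'\in\operatorname{conv}\mathcal G$ and $\|r\|_2\le t$. Both $s$ and $s'$ lie in the unit cube, so $\|r\|_\infty\le1$. Now take $x=P_U(s'-\mathbf 1/K)+r$. ■

**Proof of Theorem 6** Take $C$ sufficiently large and $c$ sufficiently small. Suppose an algorithm uses $R\le c\ln m/(\varepsilon^2\ln n)$ releases. Then $KR\le n$.

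**Step 1: The game.** Set
$$\delta=20\varepsilon,\qquad\sigma=\frac1{100\sqrt{\ln n}},\qquad\sigma'=\frac1{100\sqrt{\ln m}}.$$
The assumption on $\varepsilon$ gives $\delta(2+\sqrt{\ln n})\le1/20$.

Draw planted answers $a_1,\dots,a_K$ independently and uniformly, and let $\theta_a$ indicate that $a$ is planted. Draw independent $s_{i,a}\sim\mathrm{Bernoulli}(1/K)$ and $G_{i,a},G'_{i,a}\sim N(0,1)$. With $\bar s_{i,a}=s_{i,a}-1/K$, define
$$\mu_{i,a}=\tfrac14+\tfrac12s_{i,a}+\operatorname{clip}\big(\theta_a\delta\bar s_{i,a}+\sigma G_{i,a}\big)+\sigma'G'_{i,a},$$
where $\operatorname{clip}$ truncates to $[-1/10,1/10]$. Write $\bar s_a$ and $G_a$ for columns.

Call the matrix *valid* if all $|\sigma'G'_{i,a}|\le1/10$. This has probability at least $0.99$. In a valid matrix all rewards lie in $[0,1]$, and entries with $s_{i,a}=1$ exceed those with $s_{i,a}=0$. Extend the algorithm arbitrarily to invalid matrices.

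**Step 2: Planted answers are needed.** Condition on validity and on the planted answers, and assume these are distinct. The rows are then i.i.d. Let $v$ be the expected row maximum over $K$ unplanted columns.

Planting raises an entry by at most $\delta s_{i,a}$. So a set $S$ with $|S|\le K$ that contains $j$ planted answers has $\mathbb E\,u(S)\le v+\delta j/K$.

Now consider the set of all planted answers. Except with probability $2Kn^{-12}$, a given row has $|\sigma G_{i,a}|\le1/20$ on this set, so no clipping occurs. Planting then raises its maximum by exactly $\delta(\mathbb 1[\text{some }s_{i,a}=1]-1/K)$. In all cases the maximum changes by at most $\delta$. Since $1-1/e-1/4>0.38$, this set has expected utility at least $v+\delta/3$.

By Hoeffding's inequality and the choice of $n$, with probability at least $0.99$ all sets of size at most $K$ have utility within $\delta/30$ of their means. An output with at most $K/10$ planted answers then loses at least
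$$\delta\Big(\frac13-\frac1{10}-\frac1{15}\Big)>3\varepsilon.$$

It suffices to show $\mathbb P[a_1\in\hat S]\le1/100$. By symmetry and Markov's inequality, the output then has at most $K/10$ planted answers with probability at least $0.9$. So with probability above $1/2$ the game is valid and the loss exceeds $3\varepsilon$. Some valid game therefore has expected loss above $\varepsilon$.

**Step 3: Few answers are exposed.** A release can be simulated by linear queries to the matrix $\mu$. The $K$ products $\mu\pi_p$ determine every intent's choice. The $K$ products $\mathbf 1_{I_p}^\top\mu$ then give the feedback. Let $V\subseteq\mathbb R^A$ and $U\subseteq\mathbb R^n$ be the spans of the right and left query vectors used so far. Both have dimension at most $KR$.

Call $a$ *exposed* if $\|P_Ve_a\|^2>m^{-1/2}$, or if no $x$ satisfies (3) for $\bar s_a$. Initially no answer is exposed, and an exposed answer stays exposed. Since $\sum_a\|P_Ve_a\|^2\le n$, at most $n\sqrt m$ answers are exposed for the first reason.

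The space $U$ is spanned by at most $n$ binary vectors, so it has at most $2^{n^2}$ possible values. For each of them, Lemma 12 and independence of the columns show that $2n^2$ or more answers fail (3) with probability at most $1/(2n^2)!$. So, with probability at least $0.999$ over $s$, every run exposes or outputs at most
$$n\sqrt m+2n^2+K\le m^{2/3}$$
answers.

Fix such an $s$, and fix $a_2,\dots,a_K$. Let $\mathbb P_0$ be the law in which only $a_2,\dots,a_K$ are planted. Let $E_a$ be the event that $a$ is exposed or output. Then $\sum_a\mathbb P_0[E_a]\le m^{2/3}$, so all but $m^{5/6}$ answers satisfy
$$\mathbb P_0[E_a]\le m^{-1/6}.\tag{4}$$
With probability at least $0.999$, the answer $a_1$ satisfies (4) and differs from $a_2,\dots,a_K$. Condition on $a_1=a$ for such an $a$.

**Step 4: Change of measure.** Let $Z=(G,G')$. Let $M(Z)$ be the reward matrix under $\mathbb P_0$, but without clipping in column $a$. Let $H$ shift $G_a$ by $\delta\bar s_a/\sigma$. When $\|\sigma G_a\|_\infty\le1/20$, the true reward matrix is $M(Z+H)$. This condition fails with probability at most $2n^{-11}$.

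Consider the following procedure. It first reads all columns of $G$ other than $a$. It then simulates the algorithm on $M$, halting just before any query that would expose $a$. After the first stage, all queries are linear measurements up to known offsets. Say that the procedure *hits* if it halts early or if the algorithm outputs $a$.

Run it on $Z+H$. At the end $a$ is not exposed, so choose $x$ as in (3) by a fixed rule. Let $H'$ shift
$$G_a\ \text{ by }\ \frac{\delta x}{\sigma},\qquad G'\ \text{ by }\ \frac{\delta}{\sigma'}(\bar s_a-x)e_a^\top P_V.$$
Then
$$M(Z+H)-M(Z+H')=\delta(\bar s_a-x)e_a^\top(\mathrm{Id}-P_V).$$
Left queries annihilate this matrix because $P_U(\bar s_a-x)=0$. Right queries annihilate it because they lie in $V$. Neither shift affects the first stage. Moreover,
$$\|H'\|^2\le\frac{\delta^2(2\sqrt R+3\sqrt{\ln m})^2}{\sigma^2}+\frac{n}{\sigma'^2\sqrt m}\le O\big(\varepsilon^2(R+\ln m)\ln n\big)+1\le\frac{\ln m}{1000}.$$

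Let $\mathcal E$ be the set of inputs on which the procedure hits and $\|\sigma G_a\|_\infty\le1/10$. On $\mathcal E$, the matrix $M$ equals the clipped matrix of $\mathbb P_0$. So (4) gives $\mathbb P[Z\in\mathcal E]\le m^{-1/6}$.

Suppose the true run outputs $a$ and $\|\sigma G_a\|_\infty\le1/20$. Then the procedure hits on $Z+H$, and hence on $Z+H'$. Since $\delta\|x\|_\infty\le1/20$, we get $Z+H'\in\mathcal E$. Lemma 11 now yields
$$\mathbb P[a\in\hat S]\le2n^{-11}+\frac{(\ln m)/2000+\ln2}{(\ln m)/6}\le0.008,$$
where the last step holds because $C$, and therefore $m$, is large. Adding the two exceptional events from Step 3 gives $\mathbb P[a_1\in\hat S]\le1/100$. ■

### C.3. Proof of Theorem 2

**Proof** The upper bound is Theorem 4 with $k=K-1$ and any initial policy.

For the lower bound, let $n_1$ be the number of intents in Theorem 6, and let $c_1$ be its small constant. If the constant $C$ in Theorem 2 is large enough, then $n_1\le n$ and $m\ge n_1^{20}$. Also $\ln n_1\le\Lambda$.

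If $\varepsilon\le c_1/\sqrt{\ln n_1}$, Theorem 6 gives $R^*(\varepsilon)=\Omega(\ln m/(\varepsilon^2\Lambda))$.

Otherwise $\varepsilon^{-2}=O(\Lambda)$. Theorem 5 applies with some $R=\Theta(\ln m/\ln(K\ln m))$ and at most $n$ intents. Its game has expected loss at least $\frac34\big(\frac14-\frac{0.01}K\big)>\frac1{10}\ge\varepsilon$. Hence
$$R^*(\varepsilon)=\Omega\Big(\frac{\ln m}{\Lambda}\Big)=\Omega\Big(\frac{\ln m}{\varepsilon^2\Lambda^2}\Big).\qquad\blacksquare$$
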